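# On the settling time of nonlinear stepsize control algorithms for convex unconstrained optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Complexity bounds for the Nonlinear Stepsize Control (NSC) framework count the iterations until the gradient norm first falls below $\epsilon$. We study the *settling time*, the last iteration at which it exceeds $\epsilon$. We consider trust-region radii $\delta_k^\alpha\|\nabla f(x_k)\|^\beta$ with $\delta_k$ capped, bounded model Hessians, and convex objectives on $\mathbb R^n$ with Lipschitz gradient and bounded level sets. For every $\beta<1$ and $n\ge2$, the worst-case settling time is $\Theta(\epsilon^{-2})$. For $\beta=1$ it is $\mathcal O(\min\{\exp(e^{An})\epsilon^{-1},\epsilon^{-p}\})$, with constants $A>0$ and $p<2$. For exactly minimized quadratic models, a single acceptance threshold, and $\delta_1$ equal to a sufficiently large cap, we find the optimal $p$ and show that the doubly exponential factor is necessary. The exponent then passes from $1$ to $p$ at dimensions of order $\log\log(1/\epsilon)$. In the lower bounds, the worst case is taken over both the objective and the model Hessians.

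**Keywords:** worst-case complexity; trust-region methods; last iterate; convex optimization

**AMS Subject Classification:** 90C25; 90C30; 65K05

## 1. Introduction

Consider the problem
$$\min_{x\in\mathbb R^n}f(x),$$
where $f$ is smooth and convex, with minimum value $f_*$. For the iterates $x_k$ of a method, let $g_k=\nabla f(x_k)$ and $D_k=f(x_k)-f_*$. Given $\epsilon\in(0,1]$, define
$$K_{\rm first}(\epsilon)=\min\{k:\|g_k\|\le\epsilon\},\qquad K_{\rm last}(\epsilon)=\sup\{k:\|g_k\|>\epsilon\}.$$
The first number quantifies the property $\liminf\|g_k\|=0$. The second, which we call the *settling time*, quantifies the property $\lim\|g_k\|=0$. It governs the gradient at the last iterate when a method is run for a prescribed number of iterations.

For steepest descent with a constant stepsize in $(0,2/L)$, where $L$ is the Lipschitz constant of $\nabla f$, gradient norms do not increase (see [1]). The two notions then coincide. With relative gradient errors, the multistep bounds of Vernimmen and Glineur [15] concern the best iterate. Limits on the last-iterate gradient norm of anytime methods are studied in [16]. For trust-region methods, Rieussec and Bastin [11] obtain a common non-convex bound $K_{\rm first}=\mathcal O(\epsilon^{-2})$ for a wide class of radius rules, and Sirotenko [13] proves convex bounds on $D_k$ for exact Hölder continuous Hessians.

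The NSC framework of Toint [14] lets the radius depend on a power $\beta$ of the gradient norm. It contains the classical trust-region method [4], where $\beta=0$, and the method of Fan and Yuan [8], where $\beta=1$ (see also [5]). We use the following form.

**Algorithm 1 (NSC, trust-region form)**

*Step 0.* Choose $x_1$, $\delta_1>0$, $\alpha\in(0,1]$, $\beta\in[0,1]$, $0<\gamma_1<\gamma_2<\gamma_3<1<\gamma_4$ and $0<\eta_1\le\eta_2<1$. Set $k=1$.

*Step 1.* Stop if $g_k=0$. Otherwise let $\Delta_k=\delta_k^\alpha\|g_k\|^\beta$. Choose a symmetric matrix $H_k$, a model $m_k$ and a step $s_k$ such that, for fixed $\kappa_m,\kappa_c>0$,
$$m_k(0)=f(x_k),\qquad f(x_k+s_k)-m_k(s_k)\le\kappa_m\|s_k\|^2,\qquad\|s_k\|\le\Delta_k,\tag{1}$$
$$m_k(0)-m_k(s_k)\ge\kappa_c\|g_k\|\min\Big\{\frac{\|g_k\|}{1+\|H_k\|},\Delta_k\Big\}.\tag{2}$$

*Step 2.* Let $\rho_k=[f(x_k)-f(x_k+s_k)]/[m_k(0)-m_k(s_k)]$. Set $x_{k+1}=x_k+s_k$ if $\rho_k\ge\eta_1$, and $x_{k+1}=x_k$ otherwise.

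*Step 3.* Choose $\delta_{k+1}/\delta_k$ in $[\gamma_1,\gamma_2]$ if $\rho_k<\eta_1$, in $[\gamma_2,\gamma_3]$ if $\eta_1\le\rho_k<\eta_2$, and in $[1,\gamma_4]$ otherwise. Increase $k$ and return to Step 1.

By the *exact method* we mean the case in which $m_k(s)=f(x_k)+g_k^Ts+\frac12s^TH_ks$ and $s_k$ is a global minimizer of $m_k$ on $\|s\|\le\Delta_k$. The matrix $H_k$ need not be the Hessian of $f$. We use three conditions.

**A1** $f$ is convex, $\nabla f$ is $L$-Lipschitz, and $\{x:f(x)\le f(x_1)\}$ has diameter at most $R$.

**A2** $\|H_k\|\le\kappa_H$ for all $k$, where $\kappa_H>0$.

**A3** $\delta_k\le\bar\delta$ for all $k$.

We write $\bar t=\bar\delta^\alpha$ and $h=\kappa_H\bar t$. Grapiglia, Yuan and Yuan [10] extended to NSC the convex analysis of the ARC algorithm in [3]. Their gradient bound is deduced from the monotone quantity $D_k$, so it also bounds the settling time. Garmanjani [9] later improved the bound on $K_{\rm first}$.

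**Theorem 1.1** ([10, Theorem 3.3] and [9]). *Under A1–A2, with $\alpha+\beta=1$, one has $K_{\rm last}(\epsilon)=\mathcal O(\epsilon^{-2})$ and $K_{\rm first}(\epsilon)=\mathcal O(\epsilon^{-1})$.*

We ask whether this gap is real, and whether some choice of $\beta$ closes it. Under A1–A3 the answers are as follows.

- If $\beta<1$ and $n\ge2$, the order $\epsilon^{-2}$ is attained by the exact method.
- If $\beta=1$, a gradient norm never exceeds an earlier one by more than a factor $\exp(e^{An})$, for a constant $A$. The gap therefore closes in each fixed dimension. There is also a dimension-free bound with exponent below $2$.
- For the exact method with $\beta=1$, $\eta_1=\eta_2=\eta$, $\delta_1=\bar\delta$, $h\ge2$ and $L\bar t\ge2$, the optimal dimension-free exponent is
$$p(\eta)=2-\frac{\eta}{h-1+\eta}.\tag{3}$$
The worst-case exponent is $1$ when $n=o(\log\log(1/\epsilon))$, and it is $p(\eta)$ when $n/\log\log(1/\epsilon)\to\infty$.

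Section 2 proves the upper bounds for Algorithm 1. Section 3 specializes them to the exact method and proves the lower bounds. Section 4 discusses the results.

## 2. Settling time analysis: General case

Iteration $i$ is called *successful* if $\rho_i\ge\eta_1$ and *very successful* if $\rho_i\ge\eta_2$. Put $f_i=f(x_i)$ and $d_i=f_i-f_{i+1}$. The letter $C$ denotes positive constants that may depend on $L$, $R$ and the parameters of the algorithm, but not on $n$, $\epsilon$ or the iteration index.

The first lemma uses the arguments of [9, 10]. We include it to cover all powers $\alpha$ and $\beta$.

**Lemma 2.1.** *Under A1–A2, $D_k\le C/k$, $K_{\rm first}(\epsilon)\le C\epsilon^{-1}$ and $K_{\rm last}(\epsilon)\le C\epsilon^{-2}$.*

*Proof.* Let $\kappa_0=\min\{1/(1+\kappa_H),(1-\eta_2)\kappa_c/\kappa_m\}$. If $\Delta_i\le\kappa_0\|g_i\|$, then (1)–(2) give $1-\rho_i\le\kappa_m\Delta_i/(\kappa_c\|g_i\|)\le1-\eta_2$, so $\delta_{i+1}\ge\delta_i$.

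Suppose that $\|g_i\|\ge\mu>0$ for all $i\le k$. Then $\mu\le LR$, and induction yields
$$\delta_i^\alpha\ge\min\{\delta_1^\alpha,\gamma_1^\alpha\kappa_0\mu^{1-\beta}\}\ge\mu^{1-\beta}/C,\qquad i\le k+1.\tag{4}$$
Hence each successful iteration $i\le k$ has $d_i\ge\mu^2/C$. If there are $N_s$ of them, then $\delta_{k+1}\le\delta_1\gamma_4^{N_s}\gamma_2^{k-N_s}$, and (4) gives
$$k\le C(N_s+1+|\log\mu|).\tag{5}$$

Convexity gives $\|g_i\|\ge D_i/R$. Thus at most $C/D$ successful iterations have $D_i\in(D,2D]$. Summing over $D=2^l\epsilon$, $l\ge0$, and using (5), we find that at most $C/\epsilon$ iterations have $D_i>\epsilon$. Since $D_1\le LR^2/2$, it follows that $D_k\le C/k$. The bound on $K_{\rm last}$ follows from $\|g_k\|^2\le2LD_k$.

Finally, if $\|g_i\|>\epsilon$ for all $i\le k$, then at most $C/\epsilon$ of these iterations are successful with $D_i\le\epsilon$. So $N_s\le C/\epsilon$, and (5) bounds $K_{\rm first}$. ∎

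In the rest of this section, $\beta=1$.

**Lemma 2.2.** *Under A1–A3 with $\beta=1$, at most $C$ consecutive iterations are unsuccessful. Moreover, there is a constant $\kappa>0$ such that every successful iteration satisfies*
$$d_i\ge\kappa\|g_i\|^2,\qquad\kappa\le t_i:=\|s_i\|/\|g_i\|\le\bar t.\tag{6}$$

*Proof.* By (4) and A3, $\delta_i$ stays between two positive constants. This proves the first claim and, with (2), the bound on $d_i$. The bounds on $t_i$ follow from (1) and from $d_i\le-g_i^Ts_i\le t_i\|g_i\|^2$. ∎

We now delete the unsuccessful iterations and renumber the others. This changes iteration counts by at most a constant factor and preserves $D_k\le C/k$. With $\sigma=\kappa/\bar t\le1$ and $B=\bar t^2/\kappa$, (6) gives
$$\sigma\|g_i\|\|s_i\|\le d_i,\qquad\|s_i\|^2\le Bd_i.\tag{7}$$
To estimate a given gradient $g_k\ne0$, we put
$$z=x_k-g_k/L,\qquad E_i=f_i-f(z),\qquad r_i=\|x_i-z\|.$$
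Then $E_1\ge\dots\ge E_k\ge\|g_k\|^2/(2L)>0$.

The next theorem shows that gradient norms are almost monotone in fixed dimension. Compactness of the sphere plays a similar role in the study of self-contracted curves [6].

**Theorem 2.3.** *Assume A1–A3 and $\beta=1$, and let $\Lambda=(1+L\bar t)/\sigma$. Then*
$$\|g_k\|\le\Gamma_n\|g_j\|\quad\text{for all }j\le k,\qquad\Gamma_n=2(4\Lambda)^{1+(1+4/\sigma)^n}.$$

*Proof.* For $i\le k$ let $S_i=E_i/r_i$ and $v_i=(x_i-z)/r_i$. Then $S_k\ge\|g_k\|/2$, and convexity gives
$$S_i\le g_i^Tv_i\le\|g_i\|.\tag{8}$$
If $\sigma\|g_i\|\ge S_i$, then (7) gives $E_{i+1}\le S_i(r_i-\|s_i\|)\le S_ir_{i+1}$. Since also $S_{i+1}\le\|g_{i+1}\|\le(1+L\bar t)\|g_i\|$, we obtain
$$S_{i+1}>S_i\quad\Longrightarrow\quad\sigma\|g_i\|<S_i\ \text{ and }\ S_{i+1}\le\Lambda S_i.\tag{9}$$

Let $P_m=(4\Lambda)^mS_j$, and let $M$ be the number of integers $m\ge1$ with $P_m\le S_k$. For $1\le m\le M$, let $i_m+1$ be the first index after $j$ at which $S$ is at least $P_m$. By (9),
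$$4P_{m-1}\le S_{i_m}<P_m,\qquad\sigma\|g_{i_m}\|<S_{i_m}.$$

Take $l=i_{m'}$ and $i=i_m$ with $m'<m$. Then $l<i$ and $S_l<S_i/4$. Since $E_i\le E_l$, we have $r_i\le r_l/4$. Convexity gives $E_l\ge E_i+g_i^T(r_lv_l-r_iv_i)$. Dividing by $r_l$ and using (8),
$$\frac{S_i}4>S_l\ge\Big(1-\frac{r_i}{r_l}\Big)g_i^Tv_i-\|g_i\|\|v_l-v_i\|\ge S_i\Big(\frac34-\frac{\|v_l-v_i\|}{\sigma}\Big).$$
Thus the $M$ unit vectors $v_{i_m}$ are more than $\sigma/2$ apart. The balls of radius $\sigma/4$ around them are disjoint, so comparison of volumes gives $M\le(1+4/\sigma)^n$. Finally, $\|g_k\|\le2S_k<2(4\Lambda)^{M+1}\|g_j\|$. ∎

For the dimension-free analysis we measure how far the steps are from steepest descent.

**H1** There is $\nu\ge0$ such that $\|g_i\|\|s_i\|+g_i^Ts_i\le\nu d_i$ at every successful iteration.

Since $g_i^Ts_i\le0$, (7) shows that H1 always holds with $\nu=1/\sigma$. From now on, constants may also depend on $\nu$.

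A step may overshoot, making $d_i$ much smaller than $-g_i^Ts_i$. To obtain the sharp exponent we therefore work with blocks of steps. Comparison with earlier iterates, or with their averages, is an idea from the last-iterate analysis of subgradient methods [12, 17].

**Lemma 2.4.** *Assume A1–A3, $\beta=1$ and H1. For $a<b$, let $T=\sum_{i=a}^{b-1}t_i$, $T'=(\sqrt T+\sqrt B)^2$ and $d=f_a-f_b$. Then*
$$\Big\|\sum_{i=a}^{b-1}(t_ig_i-s_i)\Big\|^2\le2(\nu+2)T'd.$$

*Proof.* Write $s_i=t_i(e_i-g_i)$. By H1,
$$t_i\|e_i\|^2=2(\|g_i\|\|s_i\|+g_i^Ts_i)\le2\nu d_i.$$
Let $\mu=\sqrt{BT}/2$, $y_a=x_a$, $F_a=f_a$, and
$$y_{i+1}=\frac{\mu y_i+t_ix_i}{\mu+t_i},\qquad F_{i+1}=\frac{\mu F_i+t_if_i}{\mu+t_i}.$$
By induction, $F_i\ge f(y_i)$ and $F_i\ge f_i$. Put $u_i=x_i-y_i$ and $w_i=u_i/(\mu+t_i)$, so that
$$u_{i+1}=\mu w_i+s_i=u_i+s_i-t_iw_i.$$
Convexity gives
$$-t_ig_i^Tw_i\le\frac{t_i}{\mu+t_i}(F_i-f_i)=F_i-F_{i+1}.$$
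Consequently,
$$\begin{aligned}\frac{\|u_{i+1}\|^2-\|u_i\|^2}{2\mu}&\le w_i^Ts_i-t_i\|w_i\|^2+\frac{\|s_i\|^2}{2\mu}\\&\le F_i-F_{i+1}-t_i\Big\|w_i-\frac{e_i}2\Big\|^2+\Big(\frac\nu2+\frac B{2\mu}\Big)d_i.\end{aligned}$$
Summing, and using $u_a=0$ and $F_a-F_b\le d$, we get
$$\frac{\|u_b\|^2}{2\mu}+\sum t_i\Big\|w_i-\frac{e_i}2\Big\|^2\le\Big(1+\frac\nu2\Big)\Big(1+\frac B{2\mu}\Big)d.$$
Now $\frac12\sum(s_i-t_ig_i)=u_b+\sum t_i(w_i-e_i/2)$. The Cauchy–Schwarz inequality and the identity $(2\mu+T)(1+B/(2\mu))=T'$ complete the proof. ∎

**Theorem 2.5.** *Assume A1–A3, $\beta=1$ and H1, and let $c=1/(1+\nu)$. Then*
$$\|g_k\|^2\le C\,D_j\,(k-j)^{-c}\qquad\text{for all }j<k.$$

*Proof.* Consider a block $a\le i<b$ with $b\le k$, in the notation of Lemma 2.4. For each $i$ in the block,
$$t_iE_b\le t_ig_i^T(x_i-z),\qquad\tfrac12(r_i^2-r_{i+1}^2)\le-s_i^T(x_i-z).$$
Add these inequalities over the block and write $x_i-z=(x_b-z)+(x_i-x_b)$. Since $\|t_ig_i-s_i\|\le2\|s_i\|$, the terms containing $x_i-x_b$ contribute at most
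$$2\Big(\sum\|s_i\|\Big)^2\le2T\sum\|g_i\|\|s_i\|\le2Td/\sigma.$$
Lemma 2.4 therefore gives
$$TE_b+\tfrac12(r_a^2-r_b^2)\le r_b\sqrt{2(\nu+2)T'd}+2Td/\sigma.\tag{10}$$
Let $\tau>2T/\sigma$ and $\theta=\tau-2T/\sigma$. Since $c(\nu+2)=1+c$,
$$c\,r_b\sqrt{2(\nu+2)T'd}\le\theta d+\frac{c(1+c)T'}{2\theta}r_b^2.$$
Multiplying (10) by $c\le1$ and using $d=E_a-E_b$, we obtain
$$\tau E_a-\frac c2r_a^2\ge(\tau+cT)E_b-\frac c2\Big(1+\frac{(1+c)T'}{\tau-2T/\sigma}\Big)r_b^2.\tag{11}$$

We apply (11) backwards from $k$. For a constant integer $m_0$ fixed below, choose $k=k_{m_0}>k_{m_0+1}>\dots>k_M\ge j$, with $M$ maximal, such that
$$T_m:=\sum_{k_m\le i<k_{m-1}}t_i\in[m^2,m^2+\bar t\,].$$
By (6) and maximality, $k-j\le CM^3$. Choose $m_0\ge(6/L)^{1/3}$ and $C_1>0$ so that, for $m>m_0$, we have $6T_m<\sigma m^3$ and
$$\frac{(1+c)T_m'}{1-6T_m/(\sigma m^3)}\le(1+c)m^2+2C_1m.$$
Set $\tau_m=(m+1+C_1)^3/3$. Then $\tau_m\ge m^3/3$ and $\tau_m-\tau_{m-1}\ge m^2+2C_1m$. Hence
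$$\frac{(1+c)T_m'\,\tau_{m-1}}{\tau_m-2T_m/\sigma}\le\tau_m-\tau_{m-1}+cT_m.$$
So for block $m$ and $\tau=\tau_m$, the large bracket in (11) is at most $(\tau_m+cT_m)/\tau_{m-1}$. With $\Phi_m=E_{k_m}-c\,r_{k_m}^2/(2\tau_m)$, this gives
$$\Phi_m\ge\Big(1+\frac{cT_m}{\tau_m}\Big)\Phi_{m-1},\qquad\frac{cT_m}{\tau_m}=\frac{3c}m+\mathcal O(m^{-2}).$$
Since $\tau_{m_0}\ge2/L$ and $r_k=\|g_k\|/L$, we have $\Phi_{m_0}\ge\|g_k\|^2/(4L)$. Therefore $D_j\ge\Phi_M\ge M^{3c}\|g_k\|^2/C$, and the claim follows. ∎

**Theorem 2.6.** *Assume A1–A3 and $\beta=1$. Let $\nu$ be any constant for which H1 holds, and let $c=1/(1+\nu)$. There are $A,C>0$, independent of $n$ and $\epsilon$, such that*
$$K_{\rm last}(\epsilon)\le C\min\big\{\exp(e^{An})\,\epsilon^{-1},\ \epsilon^{-2/(1+c)}\big\}.$$

*Proof.* Let $k\ge2$ and $j=\lfloor k/2\rfloor$. Lemma 2.1 and Theorem 2.5 give $\|g_k\|^2\le Ck^{-1-c}$. By (6), $\kappa\sum_{i=j}^{k-1}\|g_i\|^2\le D_j\le C/k$, so some $i<k$ has $\|g_i\|\le C/k$. Theorem 2.3 then gives $\|g_k\|\le C\Gamma_n/k$, and $\Gamma_n\le\exp(e^{An})$ for a suitable $A$. ∎

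## 3. Settling time analysis: Particular cases

We turn to the exact method. Under A1–A2 it satisfies (1)–(2) with $\kappa_m=(L+\kappa_H)/2$ and $\kappa_c=1/2$. Fix $L$, $R$ and all parameters. Let $W(n,\epsilon)$ be the supremum of $K_{\rm last}(\epsilon)$ over all runs of the exact method in $\mathbb R^n$ that satisfy A1–A3.

**Lemma 3.1.** *Assume A1–A3, $\beta=1$ and $h\ge2$. Then the exact method satisfies H1 with $\nu=2(h-1)/\eta_1$. The corresponding exponent $2/(1+c)$ is the number $p(\eta_1)$ in (3).*

*Proof.* We drop the iteration index. By [4, Corollary 7.2.2], there is $\lambda\ge0$ such that $(H+\lambda I)s=-g$ and $H+\lambda I\succeq0$. With $P=-g^Ts$, it follows that
$$\|g\|^2\le(\kappa_H+\lambda)P,\qquad m(0)-m(s)=\tfrac12(P+\lambda\|s\|^2).$$
Multiply the inequality by $t=\|s\|/\|g\|\le\bar t$. Since $tP\le\|s\|^2$, we get $\|g\|\|s\|\le hP+\lambda\|s\|^2$. At a successful iteration, therefore,
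$$\|g\|\|s\|-P\le(h-1)(P+\lambda\|s\|^2)\le2(h-1)d/\eta_1.$$
Substituting $c=\eta_1/(\eta_1+2h-2)$ gives the exponent. ∎

The lower bounds rest on two lemmas. The first recognizes sequences that the method can generate.

**Lemma 3.2.** *Let $x_1,\dots,x_N$ be points such that, with $s_k=x_{k+1}-x_k$,*
$$\|s_k\|\le\delta_1^\alpha\|g_k\|^\beta,\qquad-g_k^Ts_k>\frac{\|g_k\|^2}{\kappa_H},\qquad d_k\ge-\frac{\eta_2}2g_k^Ts_k\qquad(k<N).\tag{12}$$
*Then they are the first $N$ iterates of a run of the exact method satisfying A2–A3. For $k<N$, the matrix $H_k$ is positive definite, $\delta_k=\delta_1$, and iteration $k$ is very successful.*

*Proof.* For small $\zeta_k>0$, the matrix
$$H_k=\frac{g_kg_k^T}{-g_k^Ts_k}+\zeta_k\Big(I-\frac{s_ks_k^T}{\|s_k\|^2}\Big)$$
is positive definite, has norm at most $\kappa_H$, and satisfies $H_ks_k=-g_k$. So $s_k$ is the unique minimizer of $m_k$, and it is feasible. The predicted decrease is $-g_k^Ts_k/2$, whence $\rho_k\ge\eta_2$. From $x_N$ on, take $H_k=0$ and never increase $\delta_k$. ∎

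Our objectives are built from Moreau envelopes of support functions, which generalize the Huber example of [7]. Let $Q$ be a compact convex set containing $0$, let $\ell>0$, and let $\mathcal B$ be the closed ball of radius $R/4$ around $0$. Define
$$f_Q(x)=\max_{q\in Q}\Big\{q^Tx-\frac{\|q\|^2}{2\ell}\Big\}+\frac\ell2\operatorname{dist}(x,\mathcal B)^2.$$
The gradient of the first term is the projection of $\ell x$ onto $Q$. Thus $f_Q$ is convex, its gradient is $2\ell$-Lipschitz, and $f_Q\ge f_Q(0)=0$. Its level sets at heights up to $\ell R^2/32$ have diameter at most $R$.

**Lemma 3.3.** *Let $q_m\in Q$ and $Y_m$, $m_0\le m\le M$, satisfy $\|Y_m\|\le R/8$ and $\|q_m\|\le\ell R/8$. Suppose that $q\mapsto q^TY_m$ is maximized over $Q$ at $q_m$, and also at $q_{m-1}$ if $m>m_0$. Divide each segment $[Y_m,Y_{m+1}]$ into $n_m$ equal parts, and list the division points in order as $y_1=Y_{m_0},\dots,y_N=Y_M$. Put $g_k=q_m$ for the points of $[Y_m,Y_{m+1})$, put $g_N=q_M$, and let $x_k=y_k+g_k/\ell$. Then, for $f=f_Q$, we have $\nabla f(x_k)=g_k$ and*
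$$s_k=y_{k+1}-y_k+\frac{g_{k+1}-g_k}\ell,\qquad d_k=g_k^T(y_k-y_{k+1})-\frac{\|g_{k+1}\|^2-\|g_k\|^2}{2\ell}.\tag{13}$$

*Proof.* We have $x_k\in\mathcal B$, and $y_k$ lies in the normal cone of $Q$ at $g_k$. Hence $\ell x_k$ projects onto $g_k$, and $f(x_k)=g_k^Ty_k+\|g_k\|^2/(2\ell)$. The vector $y_{k+1}$ is normal to $Q$ at both $g_k$ and $g_{k+1}$, so $g_{k+1}^Ty_{k+1}=g_k^Ty_{k+1}$. This gives (13). ∎

For $\beta<1$, the radius is long enough for the iterates to move from a flat region to a steep one with little decrease of $f$.

**Theorem 3.4.** *If $0\le\beta<1$ and $n\ge2$, then $W(n,\epsilon)=\Theta(\epsilon^{-2})$ as $\epsilon\to0$.*

*Proof.* The upper bound is Lemma 2.1. For the lower bound we work in a coordinate plane. Let $b=2^{(1+\beta)/2}\in(1,2)$, $\ell=L/2$, $\lambda=12/\ell+4/\kappa_H$, and
$$Z_m=\frac1{2-b}\big(b^{1-m},\,-(b-1)2^{1-m}\big),\qquad m\ge0.$$
Then $\|Z_m\|\le Cb^{-m}$. Fix $r>0$ with $2r\|Z_m\|\le R/8$ for all $m$. For a large integer $M$, set
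$$\gamma=\frac{r\,4^{-M}}{3\lambda},\qquad G_m=\gamma2^m,\qquad q_m=\gamma(b^m,2^m),\qquad Q=\operatorname{conv}\{0,q_0,\dots,q_M\}.$$
We have $q_j^TZ_m=\gamma\varphi(j-m+1)$, where $\varphi(i)=(b^i-(b-1)2^i)/(2-b)$. Here $\varphi(0)=\varphi(1)=1$, and $\varphi(i+1)-\varphi(i)$ has the sign of $b^i-2^i$. Hence $\varphi\le1$ on the integers.

Let $n_0=4^M$ and $n_m=\lceil4^{M-m}/M\rceil$ for $1\le m<M$. Define $Y_m=r_mZ_m$, where
$$r_0=2r,\qquad r_{m+1}=r_m-\tfrac r3\,n_m4^{m-M}.$$
Since $\sum n_m4^{m-M}<3$, all $r_m$ lie in $[r,2r]$. For large $M$, Lemma 3.3 applies with $m_0=0$, and A1 holds because $f_Q(x_1)=\mathcal O(\gamma)$.

On segment $m$,
$$g_k^T(y_k-y_{k+1})=\gamma(r_m-r_{m+1})/n_m=\lambda G_m^2.$$
Moreover $G_m^2\le\|q_m\|^2\le2G_m^2$, and $0\le q_{m+1}-q_m\le q_m$ componentwise. By (13),
$$\tfrac34\lambda G_m^2\le-g_k^Ts_k\le\lambda G_m^2,\qquad d_k\ge\tfrac34\lambda G_m^2.\tag{14}$$
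These imply the last two conditions in (12). Also,
$$\|s_k\|\le Cb^{-m}M4^{m-M}+CG_m\le CM2^{(1-\beta)M/2}G_m.\tag{15}$$
Since $G_m\le G_M=r2^{-M}/(3\lambda)$, we get $\|s_k\|/\|g_k\|^\beta\le CM2^{-(1-\beta)M/2}$. So the first condition in (12) holds for large $M$.

Take the largest $M$ with $G_M>\epsilon$. Then $\|g_N\|>\epsilon$ and $N>4^M\ge\epsilon^{-2}/C$. ∎

*Remark 1.* The same lower bound holds for the basic ARC algorithm with a constant regularization weight $\varsigma$. Use the example for $\beta=1/2$ and replace $H_k$ by $H_k-\varsigma\|s_k\|I$, which satisfies A2 for large $M$. Then $s_k$ globally minimizes the cubic model [2, Theorem 3.1], with predicted decrease $-\frac12g_k^Ts_k+\frac\varsigma6\|s_k\|^3$. By (15), $\|s_k\|^3/G_m^2\le CM^32^{-M/4}$. So (14) gives $\rho_k\ge1$ for large $M$.

*Remark 2.* For $\beta=1$, dropping A3 restores the order $\epsilon^{-2}$, even for $n=1$ and $H_k=0$. Take $f_Q$ with $\ell=L/2$, $Q=[-\gamma,2\epsilon]$ and $\gamma=\lambda\epsilon^2$. This function is affine on $[-R/4,-\gamma/\ell]$. Keep $\delta_k=\delta_1$ for $\lfloor r/(\delta_1^\alpha\gamma)\rfloor$ iterations. Then multiply $\delta_k$ by $\gamma_4$ until a step of length at least $r$ occurs. The total length is $\mathcal O(r)$, so for a small fixed $r$ we can choose $x_1\in\mathcal B$ such that this last step ends at $2\epsilon/\ell$, where the derivative is $2\epsilon$. For small $\epsilon$, all earlier ratios equal $1$, and the last satisfies
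$$1-\rho_k\le\frac{(2\epsilon+\gamma)^2}{2\ell r\gamma}\le\frac5{\ell r\lambda}.$$
The step is accepted if the constant $\lambda$ is large.

We now show that neither term in Theorem 2.6 can be essentially improved. The example has one quadratic coordinate in which the steps overshoot. A similar coordinate appears in the one-step extremal example of [18].

**Theorem 3.5.** *Let $\beta=1$, $\delta_1=\bar\delta$, $h\ge2$, $L\bar t\ge2$ and $1<p'<p(\eta_2)$. There are positive constants $A'$, $C$, $n_*$ and $\epsilon_*$, depending also on $p'$, such that*
$$W(n,\epsilon)\ge C^{-1}\min\big\{\exp(e^{A'n})\,\epsilon^{-1},\ \epsilon^{-p'}\big\}\qquad\text{for }n\ge n_*,\ \epsilon\le\epsilon_*.$$

*Proof.* Multiplying $f$ and $H_k$ by $\bar t$, we may assume that $\bar t=1$, $\kappa_H=h$ and $L\ge2$. Let $c=\eta_2/(\eta_2+2h-2)$ and $\omega^2=c(2/\eta_2-1)$. Then
$$h(c+\omega^2)=1+\omega^2,\qquad c=\tfrac{\eta_2}2(c+\omega^2).\tag{16}$$
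Define $c'\in(c,1)$ by $p'=2/(1+c')$, and fix $\lambda\in(c/c',1)$. Put $a=(1-c')/(2c')$ and $b=a+1$, so that $a+b=1/c'$ and $1+a/b=p'$. Let $\theta>0$ be a small tolerance, chosen in Step 3 in terms of these constants only.

*Step 1: a polygon in high dimension.* For $u\ge0$, let
$$\varphi(u)=e^{-au}-e^{-bu}\ge0,\qquad\psi(u)=\varphi'(u)-b\varphi(u)=2be^{-bu}-(a+b)e^{-au}.$$
Direct integration gives
$$2a\int_0^\infty e^{-2au}\,du=2a\int_0^\infty\psi^2\,du=1,\qquad2a\int_0^\infty e^{-au}\psi\,du=-c'.\tag{17}$$
Given $\tau>0$ and vectors $w_j^\pm$, $0\le j\le M$, define
$$q_m=\sqrt{2a\tau}\sum_{j=0}^me^{aj\tau}w_j^-,\qquad Y_m=\sqrt{2a\tau}\,e^{-bm\tau}\Big(\sum_{j=0}^{m-1}\varphi((m-j)\tau)w_j^++\xi_mw_m^+\Big),$$
where $\xi_m$ is determined by $(w_m^-)^TY_m=0$. Let
$$u_m=e^{-am\tau}q_m,\qquad v_m=\tau^{-1}e^{bm\tau}(Y_{m+1}-Y_m).$$

Suppose first that the vectors $w_j^+=w_j^-$ are orthonormal. Then $\xi_m=0$. The coefficients of $w_{m-i}^\pm$ in $u_m$ and $v_m$ are, respectively,
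$$\sqrt{2a\tau}\,e^{-ai\tau}\qquad\text{and}\qquad\sqrt{2a\tau}\,\big[\psi(i\tau)+\mathcal O(\tau e^{-ai\tau})\big].$$
Up to $\mathcal O(\tau)$, the inner products of $u_m$ and $v_m$ are thus truncated Riemann sums for (17). We can fix a small $\tau$, and then $m_0\ge1$, so that for $m\ge m_0$ the numbers
$$\|u_m\|-1,\quad\|v_m\|-1,\quad u_m^Tv_m+c',\quad e^{-am\tau}\|q_{m+1}-q_m\|,\quad e^{a\tau}-1\tag{18}$$
are at most $\theta/2$ in absolute value whenever they are defined.

*Step 2: reduction of the dimension.* Let $\zeta\in(0,1/2)$, and suppose that
$$M+1\le e^{\zeta^2(n-2)/4}.\tag{19}$$
Then there are unit vectors $w_0,\dots,w_M\in\mathbb R^{n-2}$ with $|w_i^Tw_j|\le\zeta$ for $i\ne j$. Indeed, by Hoeffding's inequality, two independent normalized sign vectors violate this bound with probability at most $2e^{-\zeta^2(n-2)/2}$, and a union bound applies.

Now take $w_j^\pm=(w_j,\pm\sqrt\zeta)\in\mathbb R^{n-1}$. All inner products of these vectors are within $2\zeta$ of their values in Step 1, and
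$$(w_i^-)^Tw_j^+\le0\qquad(i\ne j).\tag{20}$$
Since $\sum_i\varphi(i\tau)<\infty$, we get $0\le\xi_m=\mathcal O(\zeta)$. The coefficient vectors of $u_m$, $v_m$ and $e^{bm\tau}Y_m$ have $\ell_1$-norms bounded independently of $m$, $M$ and $n$. Hence the numbers in (18) change by $\mathcal O(\zeta)$, uniformly. For small $\zeta$ they are at most $\theta$ in absolute value.

Put $q_{-1}=0$. Each difference $q_j-q_{j-1}$ is a positive multiple of $w_j^-$. Thus $q_m^TY_m=q_{m-1}^TY_m$, and (20) gives $q_j^TY_m\le q_m^TY_m$ for $j>m$. For $-1\le j\le m-2$, comparison with the orthonormal case gives
$$e^{(b-a)m\tau}(q_m-q_j)^TY_m\ge2a\tau e^{-a\tau}\varphi(\tau)-\mathcal O(\zeta).$$
Fix $\zeta$ small enough that this is also positive. Then, for $m\ge m_0$, the function $q\mapsto q^TY_m$ is maximized over $\operatorname{conv}\{0,q_0,\dots,q_M\}$ at both $q_{m-1}$ and $q_m$.

*Step 3: the run.* Fix $r>0$ with $r\|Y_m\|\le R/8$ for all $m$. Let $M$ be the largest integer that satisfies (19) and
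$$e^{bM\tau}\le r\tau\theta/(2\epsilon).\tag{21}$$
For large $n$ and small $\epsilon$, we have $M>m_0$. Set
$$\gamma=2\epsilon e^{-aM\tau},\qquad G_m=\gamma e^{am\tau},\qquad N_m=\frac{r\tau e^{-bm\tau}}{\lambda G_m},\qquad n_m=\lceil N_m\rceil.$$
By (21), $N_m\ge1/\theta$. Apply Lemma 3.3 to the points $\gamma q_m$ and $rY_m$, with $\ell=1$ and $Q=\gamma\operatorname{conv}\{0,q_0,\dots,q_M\}$. On segment $m$,
$$y_{k+1}-y_k=\lambda\frac{N_m}{n_m}G_mv_m,\qquad1-\theta\le\frac{N_m}{n_m}\le1.$$

Add one coordinate and let $f(x,z)=f_Q(x)+z^2$. When $\nabla f_Q(x_k)=\gamma q_m$, give the $k$th point the last coordinate $z_k=(-1)^k\omega G_m/2$. The gradient of $f$ is $2$-Lipschitz, and its initial value is $\mathcal O(\epsilon)$, so A1 holds for small $\epsilon$. By (13) and (18), the extended sequence satisfies, on segment $m$,
$$\frac1{G_m^2}\big(\|g_k\|^2,\ \|s_k\|^2,\ -g_k^Ts_k,\ d_k\big)=\big(1+\omega^2,\ \lambda^2+\omega^2,\ \lambda c'+\omega^2,\ \lambda c'\big)+\mathcal O(\theta).$$
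The implied constant depends only on $\omega$. Since $\lambda<1$ and $\lambda c'>c$, (16) shows that the leading terms satisfy all three conditions in (12) strictly. We choose $\theta$ small enough to preserve them, and Lemma 3.2 applies.

The last gradient has norm at least $G_M\|u_M\|=2\epsilon\|u_M\|>\epsilon$. Therefore
$$W(n,\epsilon)\ge n_{m_0}\ge C^{-1}\epsilon^{-1}e^{aM\tau}.$$
By the maximality of $M$,
$$e^{aM\tau}\ge C^{-1}\min\big\{\exp\big(a\tau e^{\zeta^2(n-2)/4}\big),\ \epsilon^{-a/b}\big\}.$$
Since $1+a/b=p'$, the theorem follows with $A'=\zeta^2/5$ and $n_*$ large. ∎

**Corollary 3.6.** *Let $\beta=1$, $\delta_1=\bar\delta$, $h\ge2$, $L\bar t\ge2$ and $\eta_1=\eta_2=\eta$. If $n=n(\epsilon)$, then*
$$\lim_{\epsilon\to0}\frac{\log W(n,\epsilon)}{\log(1/\epsilon)}=\begin{cases}1,&\text{if }n/\log\log(1/\epsilon)\to0,\\[4pt]2-\dfrac\eta{h-1+\eta},&\text{if }n/\log\log(1/\epsilon)\to\infty.\end{cases}$$

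*Proof.* The upper bounds follow from Theorem 2.6 and Lemma 3.1, and the second lower bound from Theorem 3.5. For the first lower bound, take a unit vector $v$, $Q=[0,2\epsilon v]$, $\ell=L/2$, $H_k=0$ and $x_1=Rv/4$. With $\delta_k=\bar\delta$, the method makes at least $\epsilon^{-1}/C$ steps along a segment on which $\nabla f_Q=2\epsilon v$. ∎

Table 1 collects the results.

**Table 1.** Worst-case behaviour of the exact method under A1–A3. The lower bounds for $\beta=1$ assume the hypotheses of Corollary 3.6.

| Power | Dimension | $K_{\rm first}$ | $K_{\rm last}$ |
|---|---|---|---|
| $\beta<1$ | $n\ge2$ | $\mathcal O(\epsilon^{-1})$ | $\Theta(\epsilon^{-2})$ |
| $\beta=1$ | fixed | $\mathcal O(\epsilon^{-1})$ | $\Theta(\epsilon^{-1})$ |
| $\beta=1$ | $n\ll\log\log(1/\epsilon)$ | $\mathcal O(\epsilon^{-1})$ | $\epsilon^{-1+o(1)}$ |
| $\beta=1$ | $n\gg\log\log(1/\epsilon)$ | $\mathcal O(\epsilon^{-1})$ | $\epsilon^{-p(\eta)+o(1)}$ |

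## 4. Conclusion

The settling time distinguishes NSC algorithms that share the same bounds on $D_k$ and $K_{\rm first}$. Read as a bound on the settling time, the $\mathcal O(\epsilon^{-2})$ estimate of [10] is sharp for every pair of powers with $\alpha+\beta=1$, already in the plane. Under A1–A3 and for $n\ge2$, the only power in $[0,1]$ that improves it is the Fan–Yuan power $\beta=1$. This power gives the steepest descent order in each fixed dimension. Under the hypotheses of Corollary 3.6, that order is lost once the dimension exceeds a sufficiently large multiple of $\log\log(1/\epsilon)$, and the dimension-free exponent is given by (3).

Our lower bounds use objectives that depend on $\epsilon$ and freely chosen bounded matrices $H_k$. They do not determine the settling time for true Hessians or for a specific quasi-Newton update. The optimal dimension-free exponent for $\beta=1$ also remains open when $h<2$ or $L\bar t<2$. When $\eta_1<\eta_2$ and the other hypotheses of Corollary 3.6 hold, our results place it between $p(\eta_2)$ and $p(\eta_1)$.
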